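# On the FirstFit Algorithm for Online Coloring of Intervals with Restricted Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

FirstFit is 2-competitive for online coloring of closed unit intervals. For intervals of arbitrary length, its competitive ratio has been shown to lie between 5 (Kierstead et al., 2016) and $3+2\sqrt2$ (Faghfoor Maghrebi, 2026). Krekelberg and Liu (2025) proposed studying the range in between by gradually weakening the restriction on the lengths.

We determine the asymptotics of this transition. For lengths in $[1,\sigma]$, the ratio is below 5 for every finite $\sigma$, and it is $5-\Theta(1/(\log\log\sigma)^2)$ as $\sigma\to\infty$. For at most $k$ distinct lengths, it is $5-\Theta(1/\log^2k)$ as $k\to\infty$. The ratio is at least $7/3$ for every $\sigma>1$, so it jumps at unit length.

Both asymptotic formulas are derived from a result on arbitrary intervals: the worst-case number of colors on inputs with clique number $\omega$ is $5\omega-\Theta(\omega/\log^2\omega)$ as $\omega\to\infty$.

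## 1 Introduction

In online interval coloring, intervals arrive one at a time. Each must immediately receive a permanent color, different from the colors of the earlier intervals that it meets. FirstFit always takes the least available positive integer. The offline optimum is the clique number $\omega$, the largest number of intervals through one point. Unless stated otherwise, intervals are closed and have positive length.

Let $R(\sigma)$ be the competitive ratio of FirstFit on inputs with all lengths in $[1,\sigma]$, and let $R_k$ be its ratio on inputs with at most $k$ distinct lengths. Both families start at unit intervals and eventually contain every input.

Krekelberg and Liu [12] took a first step away from unit length by mixing open and closed unit intervals. They proved a bound of $\lceil\frac73\omega\rceil-2$ colors for that case. Their work was driven by two questions: how much an arbitrarily small variation in length costs, and how FirstFit deteriorates as the variation grows. This paper addresses both.

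### Related work

The best deterministic online algorithm for arbitrary intervals uses $3\omega-2$ colors [11]. Chybowska-Sokół et al. [3] introduced the online problem with lengths in $[1,\sigma]$.

**FirstFit.** On unit intervals, the worst case is $2\omega-1$ colors [2, 5], so $R(1)=R_1=2$. Counting neighbors gives $R(\sigma)\le\lceil\sigma+1\rceil$ [3]. Curbelo [4] proved $R_2\le4$. He also gave lower bounds, tending to 3 as $\sigma\to\infty$, for all algorithms that see only the graph.

For arbitrary lengths, the lower bound 4 [2, 15] was raised to 5 by Kierstead, Smith and Trotter [10]. The upper bound fell from 40 [8] through 25.72 [9], 10 [14] and 8 [13] to the recent $3+2\sqrt2$ [6]. Trotter conjectured that the answer is 5 [1, Problem 4].

**FirstFit, columns and caps.** The recent upper bounds use the column construction of Pemmaraju, Raman and Varadarajan [14], which follows a set of points through the colors. Faghfoor Maghrebi [6] analyzes it with a potential involving a point and its neighbors, and shows that a natural class of such analyses cannot beat $3+2\sqrt2$. The lower bounds repeatedly place a fixed gadget, called a cap, above smaller instances [2, 10, 15]. We build on both ideas.

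### Our contribution

First, any variation in length has a fixed cost.

**Theorem 1.** *For every $\sigma>1$ and every integer $q\ge1$, some input with lengths in $[1,\sigma]$ and clique number $3q$ makes FirstFit use $7q-1$ colors. Hence $R(\sigma)\ge7/3$.*

These inputs exceed the bound of [12] for open and closed unit intervals. Our main result describes the other end of the range.

**Theorem 2.** *As $\sigma\to\infty$ and $k\to\infty$, respectively,*
$$R(\sigma)=5-\Theta\!\left(\frac1{(\log\log\sigma)^2}\right),\qquad R_k=5-\Theta\!\left(\frac1{\log^2k}\right).$$
*In particular, $R(\sigma)<5$ and $R_k<5$ for all finite $\sigma$ and $k$.*

We prove this by relating restrictions on the lengths to restrictions on the clique number. Let $F(\omega)$ be the largest number of colors that FirstFit uses on intervals of arbitrary length with clique number at most $\omega$.

**Theorem 3.** *For every integer $\omega\ge1$,*
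$$F(\omega)\le\Bigl(5-\frac1{400\ln^2(100\omega)}\Bigr)\omega .$$
*There is an absolute constant $C$ such that $F(\omega)\ge(5-C/\ln^2\omega)\,\omega$ for all sufficiently large $\omega$.*

The leading term confirms the value conjectured by Trotter. Theorem 2 depends on the second-order term, in both directions. For the upper bound, we let columns move and split, and we give them a nonlinear potential. For the lower bound, we build caps whose size we can control. We do not determine the constants hidden in $\Theta$.

### Paper organization

Section 2 introduces walls and the two lemmas that connect lengths to clique numbers. Section 3 proves Theorem 1. Sections 4 and 5 prove the two halves of Theorem 3, and Section 6 deduces Theorem 2. Section 7 lists open problems.

## 2 Preliminaries, key lemmas, and the framework

A *wall* is a finite family of intervals, colored with positive integers, in which intervals of equal color are disjoint and every interval meets an interval of each smaller color. Its *height* is its largest color.

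Every FirstFit coloring is a wall. Conversely, FirstFit reproduces any wall presented in order of color. Thus $R(\sigma)$ and $R_k$ are suprema of height divided by clique number. Replacing each interval by $q$ copies multiplies both quantities by $q$, so the strict and asymptotic ratios coincide.

To *prune* a wall from an interval $J$, keep $J$. Then, recursively, for each kept interval and each smaller color, keep the leftmost interval of that color that meets it. The result is a wall. The following observation is standard.

**Lemma 4 (Pruning bound).** *If a wall has height $H$ and clique number $\omega$, then some wall of height $H$ and clique number at most $\omega$ has all lengths in $[1,2^H]$.*

*Proof.* By induction on $H$, pruning from an interval of color $H$ leaves at most $2^{H-1}$ intervals. Map their distinct endpoints, in order, to consecutive integers. ∎

For the reverse direction, we sample colors. Fix a wall of height $H$ and clique number $\omega$, and an interval $I_0$ of color $H$. Draw $c_1,\dots,c_m$ independently and uniformly from $\{1,\dots,H\}$, and let *layer* $i$ be a copy of color class $c_i$.

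Sorting the layers by color, with ties broken by index, gives a wall of height $m$. Prune it from the leftmost interval of its top layer that meets $I_0$. Call the result the *sampled wall*.

A *$q$-rule* reads at most $q$ of the $c_i$, at fixed indices, and outputs a point or nothing. The next lemma is the usual union bound from sample compression arguments.

**Lemma 5 (Sampling bound).** *Suppose there is a fixed set of at most $N$ $q$-rules, where $N\ge2$, whose outputs always include all left endpoints of the sampled wall. Then some wall of height $m$ has clique number at most $m\omega/H+q+\sqrt{m\ln N}$.*

*Proof.* Fix a rule and condition on the colors that it reads. The other layers cover its output independently, each with probability at most $\omega/H$.

By Hoeffding's inequality [7], a sum of at most $m$ independent $0/1$ variables exceeds its mean by $\tau$ with probability at most $e^{-2\tau^2/m}$. For $\tau=\sqrt{m\ln N}$, this is $N^{-2}$. So, with positive probability, every output is covered by at most the stated number of layers. The clique number is attained at a left endpoint. ∎

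### Framework

Lemma 4 shows that a length ratio of $\sigma$ can realize every wall with clique number at most $\frac15\log_2\sigma$, after pruning. Lemma 5 will show that every wall with length ratio $\sigma$ can be reduced to height about $\ln^2\sigma$, with little loss in ratio. For $k$ distinct lengths, both corresponding quantities are powers of $k$. The main task is therefore to estimate $5-F(\omega)/\omega$ within a constant factor.

## 3 Warm-up: Lengths close to one

### Proof of Theorem 1

Let $\omega=3q$. We arrange the intervals in *stacks*, where each interval of stack $j$ is a small perturbation of $[j,j+1]$. Near each integer, the right endpoints of one stack and the left endpoints of the next can be placed in any order. With sufficiently small perturbations, rescaling puts all lengths in $[1,\sigma]$.

**The outer stacks.** For $1\le j\le2\omega-1$, stack $j$ has one interval of each color $c\le2\omega-j$ with $c\equiv j\pmod2$.

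Between stacks $j$ and $j+1$, place the endpoints from left to right in increasing order of color. Each interval of stack $j$ then meets all smaller colors. At this junction, intervals alternately end and start. Stack 1 has $\omega$ intervals, and its junction with stack 2 begins with an ending. Every later stack has at most $\omega-1$ intervals. Hence no point is covered more than $\omega$ times.

Let stacks $-1,-2,\dots$ be a mirror image of stacks $2,3,\dots$. Stack 1 holds the odd colors below $6q$, and stack $-1$ holds the even ones.

**The central stack.** Stack 0 has $2q$ *low* intervals, colored $1,\dots,2q$, and $q$ *high* intervals, colored $6q,\dots,7q-1$. Moving outward across either of its junctions:

1. End the low intervals.
2. Start the neighboring intervals whose colors exceed $2q$. There are at most $2q$ of them.
3. End the high intervals.
4. Start the other neighboring intervals.

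No point is covered more than $3q$ times. The low intervals meet only stack 0, which contains all their smaller colors. Each high interval meets every smaller color in stacks $-1$, $0$ and $1$. This is a wall of height $7q-1$. ∎

## 4 General case: The upper bound

Fix a wall of height $H$ and clique number at most $\omega$. Put
$$\Lambda=\ln(100\omega),\qquad \delta=\frac1{100\Lambda^2},\qquad \eta=\delta\Lambda<0.003,\qquad \rho=5-\frac\delta4 .$$
We prove that $H\le\rho\omega$.

### 4.1 Roadmap

We process the colors in increasing order. The *load* of a point is the number of processed colors that cover it. We maintain a set of points, called *columns*, that meets every unprocessed interval. Each column has a potential, which never exceeds $\rho\omega$. After $h$ colors, every column will have potential at least $h$.

On a first reading, one may set $\delta=0$. The potential is then built from weighted sums of nearby loads, each of total weight 5. The value 5 is needed in just one inequality, (G5) below.

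We improve that inequality with a correction of the form $\delta\,t\ln t$. Its convexity gains a term of order $\delta$. It also changes slopes by up to $\delta\Lambda$, which costs a term of order $(\delta\Lambda)^2$. This balance explains the choice of $\delta$.

### 4.2 The functions used in the potential

Let $\theta(t)=\ln(100t)$ for $t\ge1/100$, and $\theta(t)=0$ otherwise. For $t\le\omega$, put
$$G(t)=\int_0^t\theta,\qquad f(t)=2t-\delta G(t).$$
The function $f$ is concave and continuously differentiable, with $2-\eta\le f'\le2$.

For $a,w\in[0,\omega]$, write $M=\max(a,w)$ and $m=\min(a,w)$, and define
$$\kappa(M,m)=\tfrac35\bigl(m\theta(M)-G(m)\bigr)\ge0,$$
$$\Xi(a,w)=f(M)-M+m+\delta\kappa(M,m),\qquad \varphi(a,w)=a+\Xi(a,w).$$
Thus $\Xi$ is symmetric and $\varphi(a,0)=f(a)$. For $\delta=0$, we have $\Xi=a+w$ and $\varphi=2a+w$.

**Lemma 6.** *The following hold whenever all arguments lie in $[0,\omega]$.*

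- **(G1)** *The slope of $\Xi$ in either variable lies in $[0.99,1.01]$. Its slope in the smaller variable is at least 1.*
- **(G2)** *$\varphi(a,w)-f(a)$ is nondecreasing in $a$.*
- **(G3)** *For $c\ge1$, $\varphi(a+c,c)-f(a)$ is nonincreasing in $a$.*
- **(G4)** *If $f(a)$ and $f(w)$ both increase by at least $\tau\ge0$, then so does $\Xi(a,w)$.*
- **(G5)** *For $c\ge1$, we have $\Xi(s,w)-c\ge\min\{\varphi(s+c,c)-\rho c,\ f(w)\}$.*

*Proof.* The function $\Xi$ is continuous and piecewise smooth, with
$$\partial_M\Xi=f'(M)-1+\tfrac35\delta m\theta'(M),\qquad \partial_m\Xi=1+\tfrac35\delta\bigl(\theta(M)-\theta(m)\bigr).$$
Since $0\le m\theta'(M)\le1$, this gives (G1) and (G2).

The derivative in (G3) is $\delta\bigl(\theta(a)-\theta(a+c)+\frac35\cdot\frac c{a+c}\bigr)$. It is negative because
$$\theta(a+c)-\theta(a)=\min\Bigl\{\ln\frac{a+c}a,\ \ln(100(a+c))\Bigr\}\ge\frac c{a+c}.$$

For (G4), monotonicity lets us assume that $f(M)$ and $f(m)$ both increase at rate exactly 1. We have
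$$\frac{f'(m)}{f'(M)}=1+\frac{\delta(\theta(M)-\theta(m))}{f'(M)}\le\partial_m\Xi .$$
Hence $\Xi$ increases at rate at least $\frac{f'(M)-1}{f'(M)}+\frac1{f'(M)}=1$.

For (G5), put $T=\Xi(s,w)-c$ and $V=\varphi(s+c,c)-\rho c$. If $w\ge s$, then $T\ge f(s)-c\ge V$ by (G1). If $w\le s-c/(1-\eta)$, then $T-f(w)\ge(1-\eta)(s-w)-c\ge0$.

In the remaining range, $2T-V-f(w)=\delta(\Gamma(w)-c/4)$, where
$$\Gamma(w)=G(s+c)-2G(s)-\tfrac15G(w)+\tfrac65w\theta(s)-\tfrac35c\,\theta(s+c)+\tfrac35G(c).$$
It suffices to show $\Gamma(w)\ge c/4$.

On $[0,s]$, the slope of $\Gamma$ lies in $[0,\frac65\Lambda]$. Let $w_1=\max(s-c,0)$. Since $w\ge w_1-c\eta/(1-\eta)$ and $\Lambda\eta=0.01$, we get $\Gamma(w)\ge\Gamma(w_1)-0.013c$.

Put $G_0(t)=t\ln(100t)-t$, with $0\ln0=0$. Then $0\le G-G_0\le0.01$ for $t\ge0$. Therefore $\Gamma(w_1)\ge\Gamma_0-0.022$, where $\Gamma_0$ is obtained from $\Gamma(w_1)$ by replacing $G$ with $G_0$.

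If $s\ge c$ and $q=c/s$, then
$$\frac{\Gamma_0}s=\Bigl[(1+q)\ln(1+q)-\tfrac95q\Bigr]+\tfrac65-\tfrac15(1-q)\ln(1-q)-\tfrac35q\ln(1+1/q).$$
If $s<c$ and $q=s/c$, then
$$\frac{\Gamma_0}c=\Bigl[(1+q)\ln(1+q)+(1-q)(\ln(100c)-1)\Bigr]-2q\ln q-\tfrac35\bigl(1+\ln(1+q)\bigr).$$
Both brackets decrease on $[0,1]$. Also $-t\ln t\ge0$ on $[0,1]$, and $q\ln(1+1/q)\le\ln2$. Both right-hand sides are therefore at least $\frac75\ln2-\frac35>0.37$.

It follows that $\Gamma(w)\ge0.37c-0.022-0.013c\ge c/4$. ∎

### 4.3 The potential of a column

Consider a load function $\lambda:\mathbb R\to[0,\omega]$ with finitely many values, and a finite set of columns. A *gap* is the closed segment between two consecutive columns, or the closed ray beyond an extreme column. Its *value* is the maximum of $\lambda$ on it. Write $g(X)$ for the value of the gap to the left of column $X$.

For $\beta\in[0,\omega]$ and $0\le z\le v\le\omega$, define
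$$\mu_\beta(z,v)=\beta+f^{-1}\bigl(f(v-\beta)-(v-z)\bigr)\in[z,v].$$
For $\delta=0$, this is $(z+v)/2$. Its partial derivatives satisfy
$$\partial_z\mu=\frac1{f'(\mu-\beta)}\ge\frac12,\qquad \partial_v\mu=\frac{f'(v-\beta)-1}{f'(\mu-\beta)}\in\Bigl[0,\frac12\Bigr],\qquad \partial_\beta\mu=1-\frac{f'(v-\beta)}{f'(\mu-\beta)}\in[0,0.005].$$

For a column $X$ with left neighbor $X^-$, define its *left view* recursively by
$$\ell_\beta(X)=\max\Bigl\{g(X),\ \mu_\beta\bigl(\lambda(X^-),\ \ell_{\min(\beta,g(X))}(X^-)\bigr)\Bigr\}.\tag{1}$$
For the leftmost column, let $\ell_\beta(X)=g(X)$.

By induction, $\ell_\beta(X)$ is at most $\omega$ and is nondecreasing in $\beta$, in every column load, and in every gap value. Its slope in $\beta$ is at most $0.01$.

Now let $B$ be a column with load $b$ and left neighbor $Z$. Set
$$x=g(B)-b,\qquad y=\lambda(Z)-b,\qquad s=\max\{x,\ \ell_b(Z)-b\},\qquad u=\ell_b(B)-b .$$
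If $B$ has no left neighbor, set $y=s=x$. In all cases, $y\le x\le u\le s$ and $x\ge0$. Define
$$Q(w)=\varphi(x,w),\qquad P(w)=y+\Xi(s,w),\qquad A(w)=\max\{P(w),Q(w)\}.$$

**Observation 7.** *We have $A(0)=f(u)$ and $\varphi(u,w)\le A(w)\le\varphi(s,w)$. If $u>x$, then $P(w)>Q(w)$ for all $w$. If $P(w)>Q(w)$ for some $w$, then $s>x$.*

*Proof.* By (1), $f(u)=\max\{f(x),\ y+f(s)-s\}=A(0)$. If $u>x$, then $s-y=f(s)-f(u)$, so (G2) gives
$$P(w)=\varphi(s,w)-(s-y)\ge\varphi(u,w)>Q(w).$$
The other claims follow from $y\le x\le s$. ∎

From now on, primes denote the mirror-image quantities, defined on the right side. The *potential* of $B$ is
$$\Phi(B)=\rho b+\Psi(B),\qquad \Psi(B)=\max\bigl\{A(x'),\ A'(x),\ \min\{A(u'),A'(u)\}\bigr\}.$$
By (G1), $\Psi(B)\le3.02(\omega-b)$. Hence
$$\Phi(B)\le\rho\omega.\tag{2}$$

We also use
$$\Psi^*(B)=\max\bigl\{P(x'),\ P'(x),\ \min\{P(u'),P'(u)\}\bigr\}.$$
The minimum in $\Psi$ is redundant if $u=x$ or $u'=x'$. Otherwise, $A=P$ and $A'=P'$. Therefore
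$$\Psi(B)=\max\{Q(x'),\ Q'(x),\ \Psi^*(B)\}.\tag{3}$$

**Lemma 8 (Changing the columns).**

*(a) Suppose that no column load or gap value decreases, and that $\lambda(B)$ increases by $t\ge0$. Then $\Phi(B)$ increases by at least $t$.*

*(b) Deleting a column does not decrease the potential of any other column.*

*(c) Suppose that $B$ has two neighbors, $x,x'\ge1$, and $\Psi(B)>\Psi^*(B)$. Suppose that the values of its left and right gaps are attained at interior points $B_1$ and $B_2$. If $B$ is replaced by $B_1$ and $B_2$, each has potential at least $\Phi(B)+1$, and no view or potential of another column decreases.*

*Proof.* (a) None of $b+x$, $b+y$, $b+s$, $b+u$ or their mirror images decreases. By (G1), $\Psi(B)$ decreases by at most $3.02t$, while $\rho b$ increases by $\rho t$.

(b) Let $X$ be deleted, and let $B$ be its right neighbor. The merged gap has the larger of the two old values. By (1) and monotonicity,
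$$\ell^{\rm new}_\beta(B)\ge\max\{g(B),\ \ell_{\min(\beta,g(B))}(X)\}\ge\ell_\beta(B),$$
where unmarked quantities are the old ones. Taking $\beta=b$ gives $u^{\rm new}\ge s$. Observation 7 then yields $A^{\rm new}(w)\ge\varphi(s,w)\ge A(w)$. Thus none of $x,u,A$ decreases at $B$.

For columns further right, $x$ and $y$ are unchanged, and by (1) no left view decreases. The left quantities of columns to the left of $X$ are unchanged. The right quantities are handled symmetrically.

(c) Let $M=\max(x,x')$ and $m=\min(x,x')$. By (3), $\Psi(B)=\varphi(M,m)$. If $u>M$, then $P(x')\ge\varphi(u,x')\ge\Psi(B)$, contrary to the assumption. Thus $u\le M$, and similarly $u'\le M$.

The new columns have loads $b+x$ and $b+x'$. The gap between them has value $b+M$, and the outer gaps keep their values. Since $m\le x$, (G1) gives
$$\Phi(B_1)\ge\rho(b+x)+\varphi(M-x,0)\ge\Phi(B)+(\rho-3.02)x\ge\Phi(B)+1.$$
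The same argument applies to $B_2$.

Let $C$ be the right neighbor of $B$. Apart from $g(C)$, which is unchanged, its left quantities depend on the earlier columns only through pairs $(b,\ell_\beta(B))$ with $\beta\le g(C)=b+x'$. For these $\beta$,
$$\ell_\beta(B)\le\ell_b(B)+0.01x'\le b+M+0.01x'.$$
The new pair is $(b+x',\ell_\beta(B_2))$, and $\ell_\beta(B_2)\ge b+M$. So the first coordinate rises by $x'$, and the second falls by at most $0.01x'$.

By the slope bounds for $\mu$ and $\Xi$, neither the left views of $C$ nor its function $P$ decrease. We finish as in (b). ∎

The next lemma treats a neighbor whose load is too small to affect the value of the gap. We use that neighbor's own potential to bound $P$.

**Lemma 9 (Neighbor bound).** *Let $B$ have left neighbor $Z$, with $x=0$ and $c=b-\lambda(Z)\ge1$. If $\Phi(B)\ge h$ and $\Phi(Z)\ge h$, then $P(u')\ge h-\rho b$.*

*Proof.* Put $D=h-\rho b$, and suppose that $P(u')=\Xi(s,u')-c<D$. Since $x=0$,
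$$D\le\Psi(B)\le\max\{A(u'),A'(0)\}=\max\{P(u'),\ f(u')-u',\ f(u')\}.$$
Hence $f(u')\ge D$.

Mark the quantities of $Z$ with a subscript. We have $x'_Z=y'_Z=c$, and
$$D+\rho c\le\Psi(Z)\le\max\{A_Z(c),\ A'_Z(u_Z)\}.$$
Monotonicity of the views in $\beta$ gives $u_Z\le s+c$ and $s'_Z\le u'+c$. Consequently,
$$A'_Z(u_Z)\le c+\Xi(u'+c,s+c)\le P(u')+4.02c<D+\rho c .$$
So $A_Z(c)\ge D+\rho c$.

We claim that $A_Z(c)\le\varphi(s+c,c)$. This follows from Observation 7 if $s_Z\le s+c$. Otherwise $s_Z>s+c\ge x_Z$, so $Z$ has a left neighbor $Y$, and only $P_Z(c)$ needs to be bounded.

Let $e=\ell_{\min(b,g(Z))}(Y)-b$. Since $\min(b,g(Z))\ge\lambda(Z)$, we have $e+c\ge s_Z$, and hence $e>s$. Applying (1) to $\ell_b(Z)$ gives $f(s)\ge f(e)-(b+e-\lambda(Y))$. Using (G3), we obtain
$$P_Z(c)\le\varphi(e+c,c)-(b+e-\lambda(Y))\le\varphi(e+c,c)-f(e)+f(s)\le\varphi(s+c,c).$$
This proves the claim.

Both $\varphi(s+c,c)-\rho c$ and $f(u')$ are now at least $D$. By (G5), $P(u')\ge D$, a contradiction. ∎

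### 4.4 Analysis of one color

Let $\lambda_h(p)$ count the colors in $\{1,\dots,h\}$ that cover the point $p$.

**Lemma 10.** *For each $0\le h\le H$, there is a finite set of columns such that:*

1. *every interval of color at least $h$ contains a column;*
2. *under the load $\lambda_h$, every column has potential at least $h$.*

*Proof.* For $h=0$, take the left endpoints of all intervals. Every potential is 0.

Assume the statement for some $h<H$, and let $U$ be the union of the intervals of color $h+1$. A column is *covered* if it lies in $U$. A gap between a covered column and an uncovered column $B$ is called:

- *rising* if its value is attained at a point of $U$;
- *flat* if it is not rising and its value equals $\lambda_h(B)$;
- *blocked* otherwise.

We proceed in three phases.

**Phase 1: Delete.** Delete all columns that are uncovered and have no covered neighbor. By Lemma 8(b), the remaining potentials are at least $h$.

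**Phase 2: Move or split.** Consider, one at a time, the uncovered columns $B$ whose gaps to covered neighbors are all blocked. Loads are integers, so each such gap has value at least $\lambda_h(B)+1$. This value is attained only at interior points outside $U$.

- If $B$ has exactly one covered neighbor, *move* $B$ to a point attaining the value of that gap.
- If $B$ has two covered neighbors and $\Psi(B)>\Psi^*(B)$, *split* it as in Lemma 8(c).
- Otherwise, *retain* $B$.

A move increases the load of $B$ by at least 1 and decreases no gap value. By Lemma 8, no view or potential decreases in this phase, and every column produced by a move or a split has potential at least $h+1$.

A retained column has $\rho b+\Psi^*(B)\ge h$ when it is considered. This inequality persists, because its two neighbors and gaps stay fixed and no view decreases.

After this phase, the following holds.

> (∗) Every uncovered column has a covered neighbor. If it has exactly one, the gap between them is rising or flat.

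We now check property 1, extending the argument of [14]. Intervals containing a covered column keep that column. These include all intervals of color $h+1$.

Let $W$ be any other interval of color greater than $h+1$. It meets an interval $I$ of color $h+1$. By symmetry, assume that a column of $I$ lies to the left of $W$. Before Phase 1, let $B$ be the leftmost column in $W$, and let $Z$ be its left neighbor.

Since $I\cup W$ is an interval, $Z\in I$ and $[Z,B]\subseteq I\cup W$. So $B$ survives Phase 1. If $B$ moves or splits, a column is placed in $[Z,B]\setminus U\subseteq W$.

**Phase 3: Raise the load.** Keep the columns fixed, and use the load $\lambda_h+t\mathbf 1_U$ as $t$ goes from 0 to 1. The value of a rising gap increases at rate 1. By integrality, the value of a flat gap stays constant.

By Lemma 8(a), covered columns end with potential at least $h+1$, as do columns produced by moves and splits. At a retained column, both $y$ and $y'$ increase by 1, so $\Psi^*$ increases by at least 1.

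Every remaining column $B$ is uncovered and has a covered neighbor across a rising or flat gap. By symmetry, let this be its left neighbor $Z$. The load $b$ is constant, and $x,y,s,u$ and their mirror images are continuous and nondecreasing in $t$. Put $D=h-\rho b$. We must show that $\Psi(B)\ge D+1$ at time 1.

**Claim.** *Let $w$ be $x$ or $u$. Suppose that $P'(w)>Q'(w)$ at time $t_0$, and that $f(w)$ increases by at least $\tau=1-t_0$ between times $t_0$ and 1. Then $P'(w)$ increases by at least $\tau$ between these times.*

By Observation 7, $s'>x'$ at time $t_0$. So $B$ has a right neighbor $C$, and at that time $\ell'_b(C)=b+s'>\lambda(C)$. If $C$ is covered, then $y'$ increases by $\tau$, which proves the claim.

Otherwise, by (∗), the right neighbor $E$ of $C$ is covered, and the gap $[C,E]$ is rising or flat. Consider the term attaining the maximum in the definition of $\ell'_b(C)$ at time $t_0$.

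- If it is the gap value, then this value exceeds $\lambda(C)$. The gap is therefore rising, and its value increases by $\tau$.
- If it is $\mu_b(\lambda(E),v)$, then $f(\mu_b-b)=\lambda(E)+f(v-b)-v$. This increases by at least $\tau$, since $v$ is nondecreasing.

In both cases $f(s')$ increases by at least $\tau$. The claim follows from (G4).

**Case (1): The gap $[Z,B]$ is rising.** Both $x$ and $y$ increase by 1. Hence $A(x')$, $A(u')$, $f(x)$ and $f(u)=A(0)$ all increase by at least 1.

If $\Psi=A(x')$ at time 0, we are done. Otherwise $\Psi>A(x')$, and one of the following holds at time 0.

- $\Psi=P'(x)>Q'(x)$. Apply the claim with $w=x$ and $t_0=0$.
- $\Psi=Q'(x)$. Then $\varphi(x',x)>\varphi(x,x')$, so $x'>x$. By integrality, $x'\ge x+1$. Thus $Q'(x)$ increases by at least 1, by (G1).
- $\Psi=\min\{A(u'),A'(u)\}$. Then $u'>x'$, so $P'(u)>Q'(u)$. By the claim with $w=u$, both terms of the minimum increase by at least 1.

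**Case (2): The gap $[Z,B]$ is flat.** Here $x=0$ throughout, and $\lambda_h(Z)\le b-1$. Lemma 9 applies at time 0. Since $y$ increases at rate 1,
$$A(u')\ge P(u')\ge D+t\qquad\text{at every time }t.\tag{4}$$

Let $t_0$ be the last time at which $u=0$, or let $t_0=0$ if there is no such time. We first check that $\Psi\ge D+t_0$ at time $t_0$. This is already known if $t_0=0$. Otherwise $P(0)\le f(u)=0$ at that time, so
$$D+t_0\le P(u')\le1.01u'\le f(u')=A'(x)\le\Psi .$$
If $t_0=1$, we are done.

Assume $t_0<1$. After time $t_0$ we have $u>x$, and hence $A=P$. By continuity, $A=P$ at time $t_0$ as well. Therefore $A(x')$ and $f(u)=A(0)$ each increase by at least $1-t_0$ between times $t_0$ and 1.

If $A(x')\ge D+t_0$ at time $t_0$, we are done. Otherwise, (4) gives $u'>x'$ at that time, so $P'(u)>Q'(u)$. Moreover, $\Psi\le\max\{A(x'),A'(u)\}$ gives $A'(u)\ge D+t_0$. By the claim, $A'(u)\ge D+1$ at time 1. Together with (4), this yields $\Psi\ge D+1$. ∎

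### Proof of the upper bound in Theorem 3

By Lemma 10 with $h=H$, some column has potential at least $H$. By (2), $H\le\rho\omega$. ∎

## 5 General case: The lower bound

Fix $0<\varepsilon\le1$, and put $r=5-\varepsilon$. We use the notion of a cap, and the method of iterating it, from [10]. The new point is a cap of size $\exp(O(\varepsilon^{-1/2}))$.

A *box* is a closed interval together with a range of *depths* $(d,d+t]$. Its *thickness* is $t$. Greater depths will correspond to smaller colors. Two boxes *meet* if their intervals do. The *weight* of a point is the total thickness of the boxes containing it. A box is *supported to depth $d$* if every depth from the end of its range to $d$ belongs to a box that meets it.

A *cap* is a finite set of boxes with the following properties.

- Boxes that meet have disjoint ranges, and one box has range $(0,1]$.
- Each box contains a nonempty open interval, its *zone*. The zones are pairwise disjoint.
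- Each box has numbers $b\ge1$ and $d\ge rb$ such that it is supported to depth $d$, the weight in its zone is at most $b$, and every box meeting its zone has its range inside $(0,d]$.

**Lemma 11.** *For some $n=O(\varepsilon^{-1/2})$, there is a cap with at most $2^{n+2}$ boxes in which all depths, including the numbers $d$, are at most $4^{n+2}$.*

*Proof.* During the construction, a box $J$ has a *state* $(a,b,c,d)$ with $a\le c\le b$. It is supported to depth $d$, and it has three reserved open intervals: a zone in $J$ of weight at most $b$, an $a$-site, and a $c$-site.

Here a *$v$-site* is an open interval around a point $p\in J$, with weight at most $v$ on one side of $p$ and at most $b$ on the other. The weight at $p$ itself is unrestricted. All reserved intervals of all boxes are disjoint. Every box meeting a reserved interval of $J$ has its range inside $(0,d]$. The box $J$ is *finished* if $d\ge rb$.

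**One step.** Let $t\ge b-a$ be positive. In the $a$-site of $J$, add a short box $J'$ with range $(d,d+t]$. Place it on the side of weight at most $a$, with $p$ as an endpoint.

Inside the old site, give $J'$ a zone, an $a$-site at its other endpoint, and a $b$-site at $p$. The box $J$ keeps its $c$-site, and its zone is divided into a smaller zone and a $b$-site. All requirements are preserved, and the new states are
$$J':\ (a,\ a+t,\ b,\ d+t),\qquad J:\ (c,\ b,\ b,\ d+t).$$

**Choosing the thickness.** Call a state *$\alpha$-good* if
$$c-a\ge\frac{b-a}4\qquad\text{and}\qquad d\ge ra+\alpha(b-a)+(c-a).$$
A box with an $\alpha$-good state is finished if $\alpha=5$ or $b=a$.

For $4/3\le\alpha\le5$, put $\gamma=\gamma(\alpha)=(\varepsilon+(\alpha-2)^2)/64<1/4$. We show that one step with $t\le4(b-a)$ turns an unfinished $(\alpha-\gamma)$-good state into two $\alpha$-good states.

Subtract $a$ from the first three coordinates and $ra$ from the last, and then rescale. We may thus assume that $a=0$, $b=1$, $c\in[1/4,1]$ and $d\ge\alpha-\gamma+c$. Take
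$$t=1+\frac{c-\gamma}{\alpha-1}\in[1,4].$$
Then $d+t\ge\alpha t+1$, so the state of $J'$ is $\alpha$-good. The state of $J$ is $\alpha$-good because
$$d+t-rc-(\alpha+1)(1-c)\ \ge\ c\Bigl(\varepsilon+\frac{(\alpha-2)^2}{\alpha-1}\Bigr)-\frac{\gamma\alpha}{\alpha-1}\ \ge\ \frac{\varepsilon+(\alpha-2)^2}{16}-4\gamma=0.$$

**Counting the rounds.** Let $\alpha_0=5$ and $\alpha_{j+1}=\alpha_j-\gamma(\alpha_j)$. Let $n$ be the first index with $\alpha_n\le4/3$.

There are $O(\varepsilon^{-1/2})$ terms with $|\alpha_j-2|\le\sqrt\varepsilon$. For each $i\ge0$, there are $O(1+2^{-i}\varepsilon^{-1/2})$ terms with $2^i\sqrt\varepsilon<|\alpha_j-2|\le2^{i+1}\sqrt\varepsilon$. Only $O(\log(2/\varepsilon))$ values of $i$ occur. Hence $n=O(\varepsilon^{-1/2})$.

Start with the boxes $[-1,0]$ and $[0,1]$, with ranges $(0,1]$ and $(1,2]$. Add $[-2,-1]$ and $[1,2]$, both with range $(2,5]$. The first two are finished, with $b=1$ and $d=5$, and need only zones. The last two have sites at their endpoints and state $(0,3,1,5)$, which is $\frac43$-good.

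In each round, apply one step to every unfinished box. After $j$ rounds, all unfinished boxes have $\alpha_{n-j}$-good states. After $n$ rounds, all boxes are finished. Each round at most doubles the number of boxes, and round $j$ uses thicknesses at most $3\cdot4^j$. The stated bounds follow. ∎

**Lemma 12.** *There is an integer $\Delta=\exp(O(\varepsilon^{-1/2}))$ such that, for every $H\ge1$, some wall of height $H$ has clique number at most $H/(5-2\varepsilon)+\Delta$ and at most $\Delta(H+1)$ distinct lengths.*

*Proof.* Take the cap from Lemma 11. Put $S=2^{n+2}$, $N=\lceil6S/\varepsilon\rceil$ and $\Delta=4^{n+2}N$.

Replace each box by one copy of its interval at each integer *level* $j$ for which $j/N$ lies in its range. All levels lie in $\{1,\dots,\Delta\}$. In a zone with numbers $b$ and $d$, each point lies in at most $Nb+S$ of these intervals. For this zone, put $e=\lfloor Nd\rfloor\le\Delta$. Then
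$$e\ge rNb-1\ge(5-2\varepsilon)(Nb+S).\tag{5}$$

Fix a segment $K$ containing the cap, and $\zeta>0$ such that a copy of $K$ scaled by $\zeta$ fits in every zone. We construct the walls inside $K$ by induction on $H$.

For $H\le\Delta$, use $H$ copies of $K$. For $H>\Delta$, give level $j$ the color $H+1-j$. In each zone, place the wall of height $H-e$, scaled by $\zeta$.

Cap intervals meeting a zone have colors greater than its value of $H-e$, so the coloring is proper. Each cap interval meets its smaller colors down to $H-e+1$ within the cap, and it meets the rest within its zone. Hence this is a wall of height $H$.

A point outside the zones lies in at most $\Delta$ intervals. By (5), a point inside a zone lies in at most
$$Nb+S+\frac{H-e}{5-2\varepsilon}+\Delta\le\frac H{5-2\varepsilon}+\Delta$$
intervals. Finally, every length is $\zeta^j$ times the length of a box or of $K$, for some $0\le j\le H$. Since $S+1\le\Delta$, this gives the bound on the number of lengths. ∎

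### Proof of the lower bound in Theorem 3

Choose an absolute constant $C_0$ with $\Delta\le\exp(C_0/\sqrt\varepsilon)$. For large $\omega$, take $\varepsilon=(2C_0/\ln\omega)^2$, so that $\Delta\le\sqrt\omega$. Lemma 12 gives a wall with clique number at most $\omega$ and height
$$\bigl\lfloor(5-2\varepsilon)(\omega-\sqrt\omega)\bigr\rfloor=5\omega-O(\omega/\ln^2\omega).$$
For large $\omega$, this wall has at most $\omega^2$ distinct lengths. ∎

## 6 Intervals with restricted lengths

### Proof of Theorem 2

**Lower bounds.** Let $\omega=\lfloor\frac15\log_2\sigma\rfloor$. Since $F(\omega)\le5\omega$, Lemma 4 gives a wall of height $F(\omega)$ and clique number at most $\omega$, with lengths in $[1,\sigma]$. Thus
$$R(\sigma)\ge F(\omega)/\omega\ge5-O(1/(\log\log\sigma)^2).$$
For $k$ lengths, use the wall at the end of Section 5 with $\omega=\lfloor\sqrt k\rfloor$. It gives $R_k\ge5-O(1/\log^2k)$.

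**Upper bounds.** Consider a wall of height $H$ and clique number $\omega$. Put $\rho_m=5-1/(400\ln^2(100m))$, which increases with $m$. A wall of height $m$ has clique number at most $m$, so by Theorem 3 its clique number is at least $m/\rho_m$. Whenever Lemma 5 applies, we therefore have
$$\frac\omega H\ge\frac1{\rho_m}-\frac qm-\sqrt{\frac{\ln N}m}.\tag{6}$$

**Case (1): The lengths lie in $[1,\sigma]$.** Each interval of the sampled wall is linked to $I_0$ by a chain of at most $m$ intervals. It therefore lies in a fixed segment of length at most $(2m+1)\sigma$. Each color class has at most $(2m+1)\sigma$ intervals inside this segment.

Use the rules that output the left endpoint of the $j$th such interval of layer $i$. This gives $q=1$ and $N\le3m^2\sigma$. With $m=\lceil\ln^2\sigma\rceil$, inequality (6) yields
$$H/\omega\le\rho_m+O\bigl((\log\sigma)^{-1/2}\bigr)=5-\Omega\bigl(1/(\log\log\sigma)^2\bigr).$$

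**Case (2): There are at most $k$ distinct lengths.** A rule starts at $I_0$, performs between 1 and $k$ rounds, and outputs the left endpoint of the final interval. A round is specified by layers $i,i'$, one of the lengths $L$, and an index $z\le2m$. It consists of two moves.

1. Go to the leftmost interval of layer $i$ that meets the current interval. Let $p$ be its left endpoint.
2. Go to the $z$th interval of length $L$ in layer $i'$ that is contained in $[p-mL,\ p+mL]$.

There are at most $2m$ candidates in the second move. If a requested interval does not exist, the rule outputs nothing. These are $2k$-rules, and there are at most $N=k(2km^3)^k$ of them.

Every interval of the sampled wall ends a chain $I_0,J_1,\dots,J_t$ with $t\le m$, in which each $J_j$ is the leftmost interval of its layer meeting its predecessor. Let $J_j$ be the last interval of maximum length among $J_1,\dots,J_t$, and let $L$ be that length. The union of $J_1,\dots,J_j$ is an interval of length at most $mL$. Hence one round reaches $J_j$.

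All later intervals in the chain are strictly shorter. Repeating the argument reaches $J_t$ within $k$ rounds, so Lemma 5 applies. With $m=k^2$, inequality (6) yields
$$H/\omega\le\rho_m+O\bigl(\sqrt{(\log k)/k}\bigr)=5-\Omega(1/\log^2k).$$

Finally, $R(\sigma)$ and $R_k$ are nondecreasing, so they are below 5 for all finite parameters. ∎

## 7 Conclusion

The competitive ratio of FirstFit jumps from 2 to at least $7/3$ as soon as lengths may range over $[1,\sigma]$ with $\sigma>1$. It then approaches 5 without reaching it, with a deficit of order $1/(\log\log\sigma)^2$. Restricting the number of lengths, or the clique number, gives a deficit that is inverse quadratic in the logarithm of that parameter.

Two problems remain open. The first is to determine $R(\sigma)$ exactly for some fixed $\sigma>1$. For $1<\sigma\le2$, it lies between $7/3$ and 3. The second is to decide whether $(5-F(\omega)/\omega)\ln^2\omega$ converges and, if so, to find its limit.
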